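# The Best Linear Convergence Factor of a Hybrid Proximal Step with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter estimated the linear rate of the hybrid extragradient-proximal point method for a maximal monotone operator whose inverse is Lipschitz continuous at zero with modulus $a$. They left open whether the estimate is tight. We show that it is, and then improve on it by changing the final step. The new step uses $a$ and the same approximate solution of the subproblem. Its local convergence factor is strictly smaller for every regularization parameter $c>0$ and tolerance $\delta\in(0,1)$. As $c\to\infty$ with $\delta$ fixed, the new factor tends to zero, while the old one tends to $\delta$.

The new factor is the best possible for a single step. In infinite dimension, for fixed parameters with $\delta^2c\ge50a$, it is optimal over any number of steps among all deterministic algorithms. For fixed $c$ and $\delta<1$, a globally convergent variant attains it as an R-linear rate without knowing $a$.

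**Keywords:** Maximal monotone operator, inexact proximal point method, enlargement, linear convergence, lower complexity bound.

## 1 Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We study the problem
$$\text{find } x\in\mathcal H \text{ such that } 0\in T(x) \tag{1}$$
under Rockafellar's regularity condition [17]: there are a solution $x^*$ and constants $a>0$, $\tau\in(0,\infty]$ such that
$$w\in T(s),\ \|w\|\le\tau\quad\Longrightarrow\quad\|s-x^*\|\le a\|w\|. \tag{2}$$

Proximal methods approach (1) through the subproblems $0\in cT(y)+y-x$. To describe their approximate solutions, recall the enlargement of Burachik, Iusem and Svaiter [6]: for $\varepsilon\ge0$, $v\in T^\varepsilon(y)$ means that $\langle v-w,y-s\rangle\ge-\varepsilon$ whenever $w\in T(s)$. Given $c>0$ and $\delta\in[0,1]$, call $(y,v,\varepsilon)$ *admissible at $x$* if
$$v\in T^\varepsilon(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\delta^2\|y-x\|^2. \tag{3}$$
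The classical inexact method [17] requires $\varepsilon=0$ and moves to $y$. The hybrid method of Solodov and Svaiter [19] moves to $x-cv$. Throughout, we write
$$\beta=1-\delta^2,\qquad \tilde c=\frac{c}{1+\delta},\qquad \mu=\frac a{\sqrt{a^2+c^2}}.$$

The main result of [20] is that, under (2) and for $\delta<1$, the hybrid method eventually satisfies
$$\|x^{k+1}-x^*\|\le\tilde\theta\,\|x^k-x^*\|,\qquad \tilde\theta=\frac{\mu+\delta}{1+\mu\delta}. \tag{4}$$
This is better than the estimate $\mu+\delta/(1-\delta)$ obtained there for the classical method. The tightness of both estimates was left open. Note that $\tilde\theta>\delta$, however large $c$ is.

Related work has gone in several directions. Luque [12] and Leventhal [11] dispensed with uniqueness of the solution. Tao and Yuan [21] and Gu and Yang [8] found the tight factors of the relaxed method with exact subproblems under (2). Barré, Taylor and Bach [4] gave tight analyses with relative errors for convex minimization. For strongly monotone operators, Marques Alves and Svaiter [2] proposed a hybrid step that uses the modulus, and Park and Ryu [16] found an optimal method with exact subproblems. Acceleration by regularization or anchoring is studied in [1, 9, 10]. We know of no earlier improvement of the one-step factor (4) under (2) and (3).

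Our improvement is the following. For $t>0$ define
$$G(t)=\begin{cases}\dfrac{(a^2+t^2)(\delta^2c+\beta t)}{t\,(c^2+ct+\beta t^2)}&\text{if }\beta t\le\delta c,\\[2ex] \dfrac{a^2+t^2}{(\tilde c+t)^2}&\text{if }\beta t\ge\delta c.\end{cases} \tag{5}$$
Let $t_*$ minimize $G$, and let $\theta_*=\theta_*(a,c,\delta)=\sqrt{G(t_*)}$. Given an admissible triple, the *corrected hybrid step* is
$$x^+=\theta_*^2\,x+(1-\theta_*^2)(y-t_*v). \tag{6}$$
We prove that, near $x^*$, this step contracts by the factor $\theta_*$, and that $\theta_*<\tilde\theta$ whenever $0<\delta<1$. For example, if $\delta=1/2$ and $c=200a$, then $\tilde\theta>0.5$ and $\theta_*<0.051$.

Section 2 determines the exact factors of the two existing methods, and shows in particular that (4) cannot be improved without changing the method. Section 3 analyzes (6). Section 4 proves that $\theta_*$ is optimal for one step, and for all deterministic algorithms when $\delta^2c\ge50a$ and $\dim\mathcal H=\infty$. Section 5 treats the cases where $a$ is unknown and where $c/a$ is small.

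We shall need the basic inequality of [19]. Expanding the squares and using (3) gives, for every $p\in\mathcal H$,
$$\|x-p\|^2-\|x-cv-p\|^2\ge2c\big(\langle v,y-p\rangle+\varepsilon\big)+\beta\|y-x\|^2. \tag{7}$$
For $p=x^*$ the term in parentheses is nonnegative. Hence
$$\|x-cv-x^*\|\le\|x-x^*\|,\qquad \sqrt\beta\,\|y-x\|\le\|x-x^*\|,\qquad c\|v\|\le2\|x-x^*\|. \tag{8}$$

## 2 Linear convergence of the two existing methods

In this section $\delta\in[0,1)$. We show that the exact factor of the classical method is
$$\theta_{\rm cl}=\frac{a\beta}{\sqrt{a^2\beta^2+c^2}-\delta c}.$$
The extremal operator for both methods is the plane rotation, which is also used for exact subproblems in [8, 21].

**Theorem 1.** *(i) We have $\theta_{\rm cl}<1$ if and only if $c>2\delta a$. In that case, under (2), every admissible triple $(y,v,0)$ with $\|v\|\le\tau$ satisfies $\|y-x^*\|\le\theta_{\rm cl}\|x-x^*\|$.*

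*(ii) Let $\mathcal H=\mathbb C\simeq\mathbb R^2$ and $T(z)=iz/a$. For every $c>0$ and $x^0\ne0$, the classical method has a run with $|x^k|=\theta_{\rm cl}^k|x^0|$, and the hybrid method has a run with $|x^k|=\tilde\theta^k|x^0|$.*

**Proof.** For $\varepsilon=0$, completing the square turns the inequality in (3) into
$$\|x-y-cv/\beta\|\le\delta c\|v\|/\beta. \tag{9}$$

(i) Let $h(\kappa)=\sqrt{1+\kappa^2}-\delta\kappa$ and $\kappa_0=c/(a\beta)$, so that $\theta_{\rm cl}=1/h(\kappa_0)$. Squaring shows that $h(\kappa_0)>1$ if and only if $c>2\delta a$. Since $h$ is convex and $h(0)=1$, it is then increasing on $[\kappa_0,\infty)$.

Suppose $y\ne x^*$, and put $\kappa=c\|v\|/(\beta\|y-x^*\|)$. By (2), $\kappa\ge\kappa_0$. Using (9) and $\langle v,y-x^*\rangle\ge0$, we obtain
$$\|x-x^*\|\ge\|y-x^*+cv/\beta\|-\delta c\|v\|/\beta\ge h(\kappa)\|y-x^*\|\ge h(\kappa_0)\|y-x^*\|.$$

(ii) Put $A=a/c$, and let $z$ range over the disc with center $M=1/\beta-iA$ and radius $\delta/\beta$. By (9), the choice $v=x/(cz)$, $y=-iav$, $\varepsilon=0$ is admissible at $x$.

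The classical step multiplies $x$ by $-iA/z$. The largest modulus of this number is $A/(|M|-\delta/\beta)=\theta_{\rm cl}$.

The hybrid step multiplies $x$ by $1-1/z$. Let $Q=|M|^2-\delta^2/\beta^2=1/\beta+A^2$. Then $1-1/z$ ranges over the disc with center $(A^2-iA)/Q$ and radius $\delta/(\beta Q)$. Since $A^2=\mu^2/(1-\mu^2)$, its largest modulus is
$$\frac{\beta A\sqrt{1+A^2}+\delta}{1+\beta A^2}=\frac{(\mu+\delta)(1-\mu\delta)}{1-\mu^2\delta^2}=\tilde\theta.$$
For each method, use the maximizing $z$ at every iteration. □

**Remark.** For fixed $\delta\in(0,1)$, neither method dominates the other. The classical method may fail to converge when $c\le2\delta a$. For large $c$, however, $\theta_{\rm cl}\sim(1+\delta)a/c$, which is smaller than $\tilde\theta$.

## 3 Linear convergence of the corrected hybrid method

We first explain the origin of (5). Let $\delta\in[0,1]$, and define
$$E(\sigma)=\frac{\delta^2\sigma^2-(c-\sigma)^2}{2c},\qquad F(t,\sigma)=\frac{(a^2+t^2)(t+2E(\sigma))}{t\,(t+\sigma)^2}.$$
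The set $I=\{\sigma: E(\sigma)\ge0\}$ is an interval with left endpoint $\tilde c$, and it contains $c$. For $\sigma>0$, the derivative $\partial_\sigma F$ has the sign of $c-\sigma(1+\beta t/c)$. Hence $F(t,\cdot)$ attains its maximum over $I$ at
$$\sigma(t)=\max\{\tilde c,\ c^2/(c+\beta t)\},$$
and substitution gives
$$G(t)=F(t,\sigma(t))=\max_{\sigma\in I}F(t,\sigma). \tag{10}$$
The first expression in (5) is the maximum over all $\sigma>0$, so it is an upper bound for $G(t)$ at every $t$.

We have $G(t)<1$ for large $t$, and $G(t)\to1$ as $t\to\infty$. If $\delta>0$, then $G(t)\to\infty$ as $t\to0$. If $\delta=0$, the minimum is at $t=a^2/c$. Thus $t_*$ exists and $0<\theta_*<1$. By (10), $\theta_*$ is nondecreasing in $\delta$.

**Theorem 2.** *Suppose that (2) holds. Let $\{x^k\}$ be generated by (3) and (6) with parameters satisfying $\inf c_k>0$ and $\sup\delta_k<1$. There is a ball $U$ centered at $x^*$, with $U=\mathcal H$ if $\tau=\infty$, such that $x^k\in U$ implies*
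$$\|x^{k+1}-x^*\|\le\theta_*(a,c_k,\delta_k)\,\|x^k-x^*\|.$$
*In particular, this holds for all $k$ if $x^0\in U$, and for all large $k$ if $x^k\to x^*$.*

*For $c>0$ and $\delta\in[0,1]$, the factor has the following properties.*

*(a) If $\beta(1+\delta)a^2\ge\delta c^2$, then $\theta_*=a/\sqrt{a^2+\tilde c^2}$.*

*(b) If $0<\delta<1$, then $\theta_*<\tilde\theta$.*

*(c) $\theta_*^2\le2\mu/(1+\mu)$, with equality for $\delta=1$.*

*(d) $\theta_*^2\le\dfrac{2a(\delta^2c+a)}{c(c+a)}$.*

*Consequently, if $x^0\in U$ and $c_k\to\infty$, the convergence is superlinear, even with a fixed tolerance.*

The main step of the proof is to extend (2) from $T$ to $T^\varepsilon$. We select a nearby point of the graph by Minty's theorem [13], as in the Brøndsted–Rockafellar property of enlargements [7].

**Lemma 1.** *Suppose that (2) holds, $v\in T^\varepsilon(y)$, and*
$$2\|y-x^*\|^2/a^2+2\|v\|^2\le\tau^2. \tag{11}$$
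*Then, for every $t>0$,*
$$\|y-tv-x^*\|^2\le(a^2+t^2)\big(\|v\|^2+2\varepsilon/t\big).$$

**Proof.** Translate so that $x^*=0$, and set
$$\bar s=\frac{a^2(y-tv)}{a^2+t^2},\qquad \bar w=\frac{a^2v+ty}{a^2+t^2}.$$
Then $y=\bar s+t\bar w$ and $v=\bar w-t\bar s/a^2$. By Minty's theorem, there is $w\in T(s)$ with $s+aw=\bar s+a\bar w$. Write $w=\bar w-h$ and $s=\bar s+ah$.

Since $\langle s,w\rangle\ge0$, the Cauchy–Schwarz inequality and (11) give
$$\|w\|\le\frac{\|s+aw\|}a=\frac{\|(a+t)y+(a-t)av\|}{a^2+t^2}\le\tau.$$
So (2) applies to $(s,w)$. The definition of $T^\varepsilon$ and (2) now read
$$0\le\varepsilon+\langle v-w,y-s\rangle=\varepsilon-\frac{t^2}{a^2}\langle\bar s,\bar w\rangle+t\langle h,\bar w+\bar s/a\rangle-a\|h\|^2,$$
$$0\le\|w\|^2-\|s\|^2/a^2=\|\bar w\|^2-\|\bar s\|^2/a^2-2\langle h,\bar w+\bar s/a\rangle.$$
Add $t/2$ times the second inequality to the first, and discard $-a\|h\|^2$. Using $v=\bar w-t\bar s/a^2$, we obtain
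$$0\le\varepsilon+\frac t2\Big(\|v\|^2-\frac{a^2+t^2}{a^4}\|\bar s\|^2\Big).$$
By the definition of $\bar s$, this is the assertion. □

**Lemma 2.** *Let $\delta\in[0,1]$. If (2), (3) and (11) hold, then the point (6) satisfies $\|x^+-x^*\|\le\theta_*\|x-x^*\|$.*

**Proof.** Put $d=x-y$ and $m=y-t_*v$. We claim that
$$\|m-x^*\|\le\theta_*\|x-m\|. \tag{12}$$
The criterion in (3) can be written as
$$2c\varepsilon\le2c\langle v,d\rangle-c^2\|v\|^2-\beta\|d\|^2.$$
If $v=0$, then $\varepsilon=0$, and Lemma 1 gives $m=x^*$.

Otherwise let $\sigma=\langle v,d\rangle/\|v\|^2$. Since $\|d\|\ge|\sigma|\|v\|$, we get $0\le\varepsilon\le E(\sigma)\|v\|^2$, so $\sigma\in I$. Moreover, $\|x-m\|=\|d+t_*v\|\ge(\sigma+t_*)\|v\|$. Lemma 1 therefore yields
$$\|m-x^*\|^2\le F(t_*,\sigma)\|x-m\|^2,$$
and (12) follows from (10).

It remains to insert (12) into the identity
$$\|x^+-x^*\|^2=\theta_*^2\|x-x^*\|^2+(1-\theta_*^2)\big(\|m-x^*\|^2-\theta_*^2\|x-m\|^2\big).\qquad\square$$

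**Proof of Theorem 2.** By (8), condition (11) holds for every admissible triple at $x^k$ once $x^k$ lies in a small enough ball $U$, which does not depend on $k$. Lemma 2 then gives the contraction.

(a) For all $t$,
$$G(t)\ge F(t,\tilde c)=\frac{a^2+t^2}{(\tilde c+t)^2}\ge\frac{a^2}{a^2+\tilde c^2}.$$
The hypothesis says that $t=a^2/\tilde c$ satisfies $\beta t\ge\delta c$. Both inequalities are equalities at this $t$.

(b) In the case covered by (a),
$$\tilde\theta^{-2}-1=\frac{\beta c^2}{(a+\delta\sqrt{a^2+c^2})^2}<\frac{\beta\tilde c^2}{a^2}=\beta(\theta_*^{-2}-1),$$
which gives the claim.

Otherwise $A=a/c$ satisfies $\beta(1+\delta)A^2<\delta$. Let $S=\sqrt{1+A^2}+\delta A$. Then $\tilde\theta=\delta+\beta A/S$, and $\theta_*^2\le G(\delta c/\beta)=\delta^2+\beta^2A^2$. Hence
$$\tilde\theta^2-\theta_*^2\ge\frac{\beta A}{S^2}\big(2\delta S-\beta A(S^2-1)\big).$$
Now
$$S^2-1=A\big((1+\delta^2)A+2\delta\sqrt{1+A^2}\big)\le(1+\delta)^2AS.$$
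Thus $\beta A(S^2-1)<\delta(1+\delta)S<2\delta S$, as required.

(c) For $\delta=1$ we have $G(t)=(a^2+t^2)/(t(t+c))$. Its minimum $\theta_*^2$ solves $c^2\theta_*^4=4a^2(1-\theta_*^2)$, so it equals $2\mu/(1+\mu)$. The inequality follows by monotonicity in $\delta$.

(d) Evaluate the first expression in (5) at $t=a$, and use $0\le\beta\le1$. □

**Remark.** In case (a), the step is
$$x^+=(1-\theta_*^2)\,y+\theta_*^2\,(x-\tilde cv),$$
and its factor is that of the *exact* proximal method with parameter $\tilde c$. If only triples with $\varepsilon=0$ are used, the proof of Lemma 2 with $t=a^2/\tilde c$ gives this factor for all $a,c,\delta$. Convex combinations of $y$ and an extragradient point appear in [2] for strongly monotone operators, and the reduced parameter $c/(1+\delta)$ appears in [4]. Locating the solution in a ball, as in (12), is in the spirit of [5].

## 4 Optimality of the rate

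Replacing $(T,c,v,\varepsilon)$ by $(aT,c/a,av,a\varepsilon)$ preserves (3) and $\theta_*$. In the proofs of this section we may therefore take $a=1$. We abbreviate
$$t=t_*,\quad\theta=\theta_*,\quad\bar\theta=\sqrt{1-\theta^2},\quad\sigma=\sigma(t_*),\quad E=E(\sigma),\quad\ell=t+\sigma.$$

We begin by constructing an extremal configuration. By (10), the difference $G(t')-G(t)$ lies between the values of $F(t',\cdot)-F(t,\cdot)$ at $\sigma(t)$ and at $\sigma(t')$. Since $\sigma(\cdot)$ is continuous, $G'(t)=\partial_tF(t,\sigma)$. The relations $G(t)=\theta^2$ and $G'(t)=0$ thus become
$$(1+t^2)(1+2E/t)=\theta^2\ell^2,\qquad t+E(1-t^{-2})=\theta^2\ell. \tag{13}$$

For orthonormal vectors $e,n$, define
$$X=\ell\bar\theta(\bar\theta e+\theta n),\qquad s=\frac{X-\ell e}{1+t^2}=\frac{\ell\theta}{1+t^2}(-\theta e+\bar\theta n),\qquad w=e+ts. \tag{14}$$
By (13),
$$\|s\|^2=\frac{1+2E/t}{1+t^2},\qquad\langle s,e\rangle=-\frac{t+E(1-t^{-2})}{1+t^2}.$$
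Substitution gives
$$\|w\|=\|s\|,\qquad t^2\langle s,w\rangle=E,\qquad w-ts=e,\qquad s+tw=X-\sigma e. \tag{15}$$
Let $\phi$ be the angle between $s$ and $w$. Since $E\ge0$, we have $\phi\in[0,\pi/2]$.

**Lemma 3.** *Let $\nu>0$. Suppose that every pair $w'\in T(x^*+s')$ satisfies $\|w'\|=\|s'\|$ and, with $\Delta s=\nu s-s'$ and $\Delta w=\nu w-w'$,*
$$\langle\Delta w,\Delta s\rangle+\tfrac t2\big(\|\Delta w\|^2-\|\Delta s\|^2\big)\ge0. \tag{16}$$
*Then $(x-\sigma\nu e,\ \nu e,\ E\nu^2)$ is admissible at $x=x^*+\nu X$.*

**Proof.** By homogeneity, take $\nu=1$. The inequality in (3) is an equality, by the definition of $E$. By (15),
$$\langle e-w',X-\sigma e-s'\rangle+E=\langle\Delta w,\Delta s\rangle+t\big(\langle\Delta w,w\rangle-\langle\Delta s,s\rangle\big).$$
Since $\|w\|=\|s\|$ and $\|w'\|=\|s'\|$, the right-hand side equals the left-hand side of (16). This proves the inclusion in (3). □

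**Theorem 3.** *Let $a,c>0$, $\delta\in[0,1]$ and $x\in\mathbb R^2$. There are two affine maximal monotone operators satisfying (2) with $\tau=\infty$, with zeros $x^*_\pm\ne x$, and a triple that is admissible at $x$ for both, such that every $x^+\in\mathbb R^2$ satisfies*
$$\|x^+-x^*_\pm\|\ge\theta_*\|x-x^*_\pm\|$$
*for at least one sign. Hence no rule that computes $x^+$ from $x$, the parameters and one admissible triple guarantees a factor smaller than $\theta_*$.*

**Proof.** Let $X_\pm,s_\pm,w_\pm$ be given by (14) for the pairs $(e,\pm n)$, and put $x^*_\pm=x-X_\pm$. Let $Q_\pm$ be the rotation taking $s_\pm$ to $w_\pm$, and set $T_\pm(y)=Q_\pm(y-x^*_\pm)$.

These operators are maximal monotone because $\phi\le\pi/2$. They are isometries, so (2) and (16) hold. By Lemma 3, the triple $(x-\sigma e,e,E)$ is admissible for both. Finally, $\|x^*_+-x^*_-\|=2\theta\|X_\pm\|$, and the triangle inequality completes the proof. □

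We now allow unlimited memory. An *algorithm* knows $a,c,\delta$ and starts from a given point $x^0$. At stage $k$ it produces an estimate $\hat x^k$ and a query point $x^k$, both arbitrary functions of the $k$ triples received so far. It then receives a triple that is admissible at $x^k$.

**Theorem 4.** *Let $\dim\mathcal H=\infty$, $\delta\in(0,1]$ and $\delta^2c\ge50a$. For every algorithm and every $\rho>0$, there are a maximal monotone operator satisfying (2) with $\tau=\infty$ and $\|x^0-x^*\|=\rho$, and admissible answers to all queries, such that*
$$\|\hat x^k-x^*\|\ge\theta_*^k\,\|x^0-x^*\|\qquad\text{for all }k.$$

By Lemma 2, iterating (6) achieves the reverse inequality for every such operator. So $\theta_*^k$ is the exact minimax error. The proof uses the resisting oracle technique of Nemirovski and Yudin [15]. The specific difficulty is to fit the rotations needed at different stages into one maximal monotone operator satisfying (2).

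**Proof.** *Step 1: estimates of the constants.* Let $\gamma=\delta^2c$ and $\Gamma=\sqrt{2\gamma}$. Then $c\ge\gamma\ge50$ and $\Gamma\ge10$. Theorem 2(d) gives
$$\theta\le1/5,\qquad(1+c)\theta\le1.02\,\Gamma. \tag{17}$$
Resolving $w=e+ts$ along $s$ and orthogonally to $s$, we find
$$\|s\|\cos\phi=t\|s\|-\theta,\qquad\|s\|\sin\phi=\bar\theta.$$
Thus $t=\cos\phi+(\theta/\bar\theta)\sin\phi\le1/\bar\theta<1.03$. In particular $\beta t<\delta c$, so $\sigma=c^2/(c+\beta t)$ and
$$2E=(\sigma/c)^2\big(\gamma-\beta^2t^2/c\big)>47.$$
Consequently $\|s\|^2>22$ and $\sin\phi<0.214$, which gives
$$\lambda:=\frac{\|s-w\|}{\|s+w\|}=\tan\frac\phi2<\frac18. \tag{18}$$

*Step 2: the answers.* Set $p^0=x^0$ and $\rho_0=\rho$. At stage $k$, choose a unit vector $\xi^k$ orthogonal to $x^j,\hat x^j$ for $j\le k$, and to $\xi^j$ for $j<k$. Put
$$D_k=\big(\rho_k^2+\|x^k-p^k\|^2\big)^{1/2}.$$
Call $k$ *near* if $D_k\le5\rho_k/3$, and *far* otherwise. Set $\rho_{k+1}=\theta D_k$ in the near case and $\rho_{k+1}=\theta\rho_k$ in the far case. In both cases, by (17),
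$$\theta\rho_k\le\rho_{k+1}\le\rho_k/3. \tag{19}$$
Define
$$p^{k+1}=p^k+\sqrt{\rho_k^2-\rho_{k+1}^2}\;\xi^k,\qquad P_k=\|x^k-p^{k+1}\|=\sqrt{D_k^2-\rho_{k+1}^2},\qquad e^k=\frac{x^k-p^{k+1}}{P_k}.$$
The answer $(y^k,v^k,\varepsilon_k)$ has $v^k=\nu_ke^k$, where
$$\begin{array}{llll}
\text{near:}&\nu_k=D_k/(\ell\bar\theta),&y^k=x^k-\sigma v^k,&\varepsilon_k=E\nu_k^2;\\
\text{far:}&\nu_k=P_k/(1+c),&y^k=x^k-cv^k,&\varepsilon_k=\gamma\nu_k^2/2.
\end{array}$$
Both answers satisfy the inequality in (3) with equality.

This defines the entire run. Let $x^*=\lim p^k$. The vector $x^*-p^k$ has norm $\rho_k$ and is orthogonal to $p^k$ and to $x^j,\hat x^j$ for $j\le k$. Hence
$$\|\hat x^k-x^*\|\ge\rho_k\ge\theta^k\rho.$$
Moreover, $n^k=(p^{k+1}-x^*)/\rho_{k+1}$ is a unit vector orthogonal to $e^k$, and
$$x^k-x^*=P_ke^k+\rho_{k+1}n^k. \tag{20}$$
It remains to find $T$ satisfying (2) such that $v^k\in T^{\varepsilon_k}(y^k)$ for all $k$.

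*Step 3: the operator.* For each near $k$, take $X,s,w$ from (14) with $(e,n)=(e^k,n^k)$. Then (20) reads $x^k=x^*+\nu_kX$. Put
$$u^k=\nu_k(s+w),\qquad q^k=\nu_k(s-w),\qquad l_k=\|u^k\|.$$
By (15), $u^k\perp q^k$. Therefore the linear map
$$J_ku=\big(\langle u^k,u\rangle q^k-\langle q^k,u\rangle u^k\big)/l_k^2$$
is skew, has norm $\lambda$, and sends $u^k$ to $q^k$. Define $R(0)=0$ and, for $u\ne0$,
$$R(u)=\sum_{k\text{ near}}\varphi_k(\|u\|)\,\frac{J_ku}{\|u\|},\qquad\varphi_k(r)=\max\{0,\ l_k-2|r-l_k|\}.$$
The $k$-th term vanishes outside the open shell $l_k/2<\|u\|<3l_k/2$. Since $l_k$ is a fixed multiple of $\rho_{k+1}$, these shells are disjoint by (19). Thus $R(u^k)=q^k$, and $\langle R(u),u\rangle=0$ for all $u$.

We check that $R$ is $\frac14$-Lipschitz. Each $\varphi_k$ is $2$-Lipschitz and satisfies $0\le\varphi_k(r)\le r$. For unit vectors $b,b'$,
$$\|rb-r'b'\|^2=(r-r')^2+rr'\|b-b'\|^2.$$
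It follows that $u\mapsto\varphi_k(\|u\|)u/\|u\|$ is $2$-Lipschitz, so each term of $R$ is $2\lambda$-Lipschitz. A segment joining two different shells contains a point lying in no shell, where all terms vanish. Splitting the segment at that point shows that $R$ itself is $2\lambda$-Lipschitz, and (18) applies.

Let $T$ have the graph
$$\Big\{\Big(x^*+\frac{u+R(u)}2,\ \frac{u-R(u)}2\Big):u\in\mathcal H\Big\}.$$
It is maximal monotone by Minty's theorem, because $R$ is nonexpansive and defined everywhere. Since $R(u)\perp u$, every pair $w'\in T(x^*+s')$ has $\|w'\|=\|s'\|$. Also $0\in T(x^*)$. So (2) holds with $a=1$ and $\tau=\infty$.

*Step 4: the inclusions.* Let $w'\in T(x^*+s')$ correspond to $u'\in\mathcal H$.

If $k$ is near, put $\Delta u=u^k-u'$ and $\Delta R=R(u^k)-R(u')$. The left-hand side of (16) equals
$$\tfrac14\big(\|\Delta u\|^2-\|\Delta R\|^2\big)-\tfrac t2\langle\Delta u,\Delta R\rangle\ge\tfrac14\big(1-\tfrac1{16}-\tfrac t2\big)\|\Delta u\|^2\ge0.$$
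The answer is admissible by Lemma 3.

If $k$ is far, then $\rho_{k+1}<0.6\,\theta D_k$, and hence $P_k\ge0.99D_k$. By (17), $\rho_{k+1}\le0.62\,\Gamma\nu_k$. Using (20), put
$$u=y^k-x^*+v^k=2\nu_ke^k+\rho_{k+1}n^k,\qquad q=y^k-x^*-v^k=\rho_{k+1}n^k.$$
Then $\|u\|\le0.82\,\Gamma\nu_k$, so $B:=\|q\|+\|u\|/4\le0.83\,\Gamma\nu_k$. With $r=\|u-u'\|$, we have $\|q-R(u')\|\le B+r/4$. Therefore
$$4\langle v^k-w',y^k-x^*-s'\rangle=r^2-\|q-R(u')\|^2\ge-\tfrac{16}{15}B^2\ge-\Gamma^2\nu_k^2=-4\varepsilon_k.$$
Thus $v^k\in T^{\varepsilon_k}(y^k)$ in this case too. □

## 5 Unknown modulus and small regularization parameters

In this section $c>0$ and $\delta\in[0,1)$ are fixed. Unlike the original hybrid method, (6) uses $a$, and its guarantee is local. Both limitations can be removed without losing the asymptotic rate. The device is a search over the unknown constant, of the kind used in restart schemes [18].

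Call $\|y-x\|$ the *residual* of a subproblem solved at $x$. Call the query point with the smallest residual so far the *record*. Given any $x^0$ and $\alpha_1>0$, perform the following cycles for $j=1,2,\dots$

1. Advance by one step a separate run of the original hybrid method, started at $x^0$.
2. Let $\omega$ be the residual of the current record. From the record, take $j$ steps (6) with $\alpha_j$ in place of $a$. Solve one more subproblem at the final point.
3. If this last residual is at most $j\,\theta_*(\alpha_j,c,\delta)^j\omega$, declare *success* and set $\alpha_{j+1}=\max\{\alpha_j-1/j,\ 1/j\}$. Otherwise set $\alpha_{j+1}=\alpha_j+1/\sqrt j$.

**Theorem 5.** *Suppose that (2) holds, and let $\hat x^N$ be the record after $N$ subproblems. For every starting point,*
$$\limsup_{N\to\infty}\|\hat x^N-x^*\|^{1/N}\le\theta_*(a,c,\delta).$$

**Proof.** We first bound the error by the residual. Let $(y,v,\varepsilon)$ be admissible at $x$, let $s$ solve the subproblem exactly, and put $r=cv+y-x$. Since $(x-s)/c\in T(s)$,
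$$-c\varepsilon\le\langle r,y-s\rangle-\|y-s\|^2.$$
Hence $\|y-s\|^2\le\|r\|^2+2c\varepsilon\le\|y-x\|^2$, and so $\|x-s\|\le2\|y-x\|$. If $2\|y-x\|\le c\tau$, then (2) gives
$$\|x-x^*\|\le K\|y-x\|,\qquad K=2(1+a/c). \tag{21}$$

By (7), the residuals in step 1 tend to zero. So do the residuals of the records, and the records converge to $x^*$ by (21).

Suppose that $j$ is large and $\alpha_j\ge a$. Conditions (2) and (11) remain valid when $a$ is increased, so Lemma 2 applies throughout step 2. By (8) and (21), the last residual is at most $K\beta^{-1/2}\theta_*(\alpha_j,c,\delta)^j\omega$. Thus cycle $j$ succeeds.

Since $\sum1/j=\infty$, it follows that $\alpha_j<a$ infinitely often. For large $j$, we have $\alpha_{j+1}\le a+1/\sqrt j$ when $\alpha_j<a$, and $\alpha_{j+1}\le\alpha_j$ otherwise. Therefore $\limsup\alpha_j\le a$.

If $f_n$ of the first $n$ cycles fail, then
$$\alpha_{n+1}\ge\alpha_1+f_n/\sqrt n-\sum_{j\le n}1/j.$$
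As $\{\alpha_j\}$ is bounded, $f_n=O(\sqrt n\log n)$.

By (5), $\theta_*$ is nondecreasing in $a$ and $\theta_*/a$ is nonincreasing, so $\theta_*$ is continuous in $a$. Fix $\vartheta\in(\theta_*(a,c,\delta),1)$. Every successful cycle with $j$ large multiplies the record residual by at most $\vartheta^j$, and no cycle increases it. After $n$ cycles, this residual is thus at most $\vartheta^{\,n^2/2-O(n^{3/2}\log n)}$. These cycles solve $n^2/2+O(n)$ subproblems. Apply (21) and let $\vartheta$ decrease to $\theta_*$. □

When $c/a$ is small, it is better to apply (6) to an average. The averaging below is that of Monteiro and Svaiter [14], and restarting averaged iterates is a known way to accelerate linear convergence [3]. Lemma 2 applies because it allows $\delta=1$.

**Corollary 1.** *Suppose that (2) holds, and let $N=\lceil2\sqrt2\,a/c\rceil$. Take $N$ steps of the original hybrid method from $x$, and let $\bar y,\bar v$ be the means of the resulting $y^i,v^i$. Let $x^+$ be given by (6) for $x,\bar y,\bar v$, with $(Nc,1)$ in place of $(c,\delta)$. If $x$ is close enough to $x^*$, or if $\tau=\infty$, then $\|x^+-x^*\|\le\|x-x^*\|/\sqrt2$.*

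**Proof.** Put $\bar\varepsilon=\frac1N\sum_i(\varepsilon_i+\langle v^i,y^i-\bar y\rangle)$. The transportation formula [7] states that $\bar\varepsilon\ge0$ and $\bar v\in T^{\bar\varepsilon}(\bar y)$. Summing (7) with $p=\bar y$ gives
$$\|Nc\,\bar v+\bar y-x\|^2+2Nc\,\bar\varepsilon\le\|\bar y-x\|^2.$$
So the averaged triple is admissible for the parameters $(Nc,1)$. By (8), it satisfies (11) when $x$ is close to $x^*$. Since $a/\sqrt{a^2+N^2c^2}\le1/3$, Lemma 2 and Theorem 2(c) give the result. □

**Remark.** For small $c/a$, the original hybrid method needs in the worst case a number of steps of order $(a/c)^2/(1-\delta)$ for the same reduction, by Theorem 1. Corollary 1 also shows that Theorem 4 needs some restriction on $c/a$. Indeed, $\theta_*^N\ge\mu^N\to1$ as $c/a\to0$.

## 6 Concluding remarks

Under (2), the factor $\tilde\theta$ of [20] is exact for the hybrid method, but that method does not make the best use of an admissible triple. The step (6) does so in the worst case, for all parameters. For fixed parameters with $\delta^2c\ge50a$, in infinite dimension, no deterministic use of earlier triples improves on it.

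Two questions remain. First, we have not determined the optimal rate of algorithms with memory when $\delta^2c<50a$. The constant $50$ was not optimized, and memory does help when $c/a$ is small. Second, our analysis uses the uniqueness of the solution contained in (2), and we do not claim the factor $\theta_*$ under metric subregularity alone.
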